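\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newenvironment{bproof}[1]{\medskip\noindent{\bf Proof of #1.} }{\hfill$\blacksquare$\medskip}
\def\e{\epsilon}
\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\pr{\mathbf{Pr}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Exactly Optimal Association Policies for Media Streaming in Cost Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study media streaming from one free server and several costly ones. The goal is to minimize the expected access cost for a given initial buffer and a given probability of playback interruption. ParandehGheibi, Ozdaglar and M\'edard proved that a threshold policy is optimal among Markov policies for a Brownian approximation with one costly server and an infinite file. They left the Poisson arrival model open.

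We solve the Poisson model over all randomized, history-dependent policies. For a finite file and arbitrary rates, the optimal policy uses each costly server while the buffer lies in a band that depends on the number of missing packets. If $N\ge2$ packets are to be downloaded, the bands reduce to thresholds for all costly servers and all non-degenerate requirements if and only if the free rate, relative to the playback rate, is at least an explicit constant $\rho_N$. These constants increase from $\rho_2=\log 2$, and $1-\rho_N\sim 1/(3N)$. For an infinite file and a free server faster than playback, one constant threshold per server is optimal, and the gaps between the thresholds do not depend on the user's requirement. We prove this for a class of L\'evy models without downward jumps that contains both the Poisson and the Brownian model. For one costly server we obtain the optimal cost explicitly in terms of the threshold.
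\end{abstract}

\section{Introduction}\label{sec:intro}

A mobile device that plays a video can often reach several networks at once. Typically one of them is free but too erratic to be trusted alone, and the others charge for access. The viewer wants playback to start soon and to run without a break. The device must therefore decide, as packets arrive, when a costly network is worth its price.

ParandehGheibi, Ozdaglar and M\'edard \cite{POM}, building on \cite{CDC}, gave a clean model of this decision. Network coding makes packets interchangeable, each server delivers them as a Poisson process, and playback consumes them at unit rate. The Quality of Experience (QoE) is a pair $(D,\e)$, where $D$ is the initial buffer size and $\e$ bounds the probability of interruption. For an infinite file, they proposed the \emph{risky policy}, which pays for the costly server exactly when the buffer is below a threshold. They could neither prove nor disprove its optimality, because their analysis handles the overshoot of the threshold only approximately. Their main theorem \cite[Theorems 9 and 10]{POM} replaces the arrivals by a Brownian motion with controlled drift. In this fluid model, with one costly server and an infinite file, a threshold is optimal among deterministic Markov policies.

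In this paper we remove the approximation. We also allow finite files, any number of costly servers, and randomized policies that depend on the whole history.

We first consider Poisson arrivals and a finite file, with no condition on the rates. We show that the optimal policy is essentially unique and is a \emph{band policy}: given the number of missing packets, each costly server is used on one interval of buffer sizes (Theorem \ref{thm:band}). This interval need not reach down to zero. If the rest of the file would be expensive, it can be optimal to stop paying just when an interruption is closest.

We then determine when this can happen (Theorem \ref{thm:critical}). Let $R_0$ be the rate of the free server and $N\ge2$ the number of packets to be downloaded. Threshold policies are optimal for every set of costly servers and every non-degenerate $(D,\e)$ if and only if $R_0\ge\rho_N$, where
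\[
\log 2=\rho_2<\rho_3<\cdots<1,\qquad \rho_N=1-\frac{1+o(1)}{3N}.
\]
In particular, $R_0\ge 1$ suffices for every file. If $R_0<1$, then for any given costly servers and all long enough files, thresholds fail for some $\e$.

Finally, we consider an infinite stream with a free server faster than playback. The net inflow from the free server may be a L\'evy process without downward jumps, and each costly server may supply a constant flow together with Poisson bursts of arbitrary size distribution. One constant threshold per server is optimal, and a change in $(D,\e)$ moves all thresholds by the same amount (Theorem \ref{thm:infinite}). For Brownian inflow and one costly server, this gives the optimality theorem of \cite{POM} over the larger class of policies. For Poisson inflow, it shows that the risky policy is optimal once its threshold is set as in Corollary \ref{cor:single}. That policy is also within an exponentially small cost of the optimum for long finite files (Corollary \ref{cor:long}).

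\subsection{Related Work}

The trade-off between initial buffering and interruption for one server was characterized in \cite{JSAC}, and the starvation of finite files was analyzed further by Xu \emph{et al.} \cite{Xu}. Combes \emph{et al.} \cite{Combes} bound the starvation probability of streaming over several links and give order-optimal policies. Singh and Kumar \cite{Singh} and Bura \emph{et al.} \cite{Bura} prove threshold structure in discrete-time streaming models in which stalls enter the objective additively. The finite-file version of our problem, with one costly server, is formulated in \cite{CDC}, where the policies are then analyzed for an infinite file. We know of no earlier solution of the Poisson problem in either case.

The closest results for an infinite stream come from insurance mathematics. Yin \emph{et al.} \cite{Yin} prove that a threshold is optimal for paying dividends at a bounded rate from a L\'evy surplus without downward jumps. Junca \emph{et al.} \cite{Junca} add a constraint on the Laplace transform of the ruin time, and Czarna \emph{et al.} \cite{CPY} obtain two thresholds when capital can also be injected. These problems are discounted and control only the drift. In the Poisson model the control acts on the jumps, so they do not cover it. We borrow from this literature the use of scale functions \cite{Kyp}. Linear Volterra equations for processes with a given level-dependent drift appear in \cite{CPRY}; ours is nonlinear and produces the thresholds themselves.

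Our finite-file recursion is of the type used for intensity control by Gallego and van Ryzin \cite{GvR}. For a sales target with a single deadline, Du, Hu and Wu \cite{Du} show that the optimal intensity is unimodal in the remaining time. Our band structure is the analogue when every packet has its own deadline. We are not aware of an earlier counterpart of the critical rate $\rho_N$. Its proof uses a sign-change argument of the kind familiar from total positivity \cite{Karlin}. We treat the constraint by a Lagrange multiplier, a standard device \cite{BR,AHS,Junca}, in place of the state expansion of \cite{POM}.

Section \ref{sec:model} sets up the model, and Section \ref{sec:dp} gives the dynamic programming equations. Sections \ref{sec:finite} and \ref{sec:infinite} treat finite files and infinite streams. Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

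\section{System Model and QoE Metrics}\label{sec:model}

Playback starts with a buffer of size $D>0$, and $N\ge1$ further packets must be downloaded. The free server has rate $R_0>0$. There are $K\ge1$ costly servers, and server $k$ has rate $r_k>0$ and costs $c_k>0$ per unit time of use. Let $R_1=R_0+\sum_k r_k$. Let $A^0,\dots,A^K$ be independent Poisson processes of rates $R_0,r_1,\dots,r_K$. The number of packets received, the buffer size and the number of missing packets are
\begin{equation}\label{dynamics}
A_t=A^0_t+\sum_{k=1}^K\int_0^t u^k_s\,dA^k_s,\qquad Q_t=D+A_t-t,\qquad n_t=N-A_t,
\end{equation}
where $u^k_t=1$ if server $k$ is in use at time $t$, and $u^k_t=0$ otherwise.

\begin{definition}\label{def:policy}
An \emph{association policy} $\pi$ is a $\{0,1\}^K$-valued process $u_t$ that is predictable for a filtration to which the server processes are adapted and of whose past their future increments are independent. It may thus use the entire history and any independent randomization.
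\end{definition}

Let $\tau_0=\inf\{t:Q_t=0\}$, $\tau_f=\inf\{t:n_t=0\}$ and $\zeta=\min\{\tau_0,\tau_f\}\le D+N$. The interruption probability and the cost of $\pi$ are
\begin{equation}\label{metrics}
p^\pi=\pr(\tau_0<\tau_f),\qquad J^\pi=\E\Big[\int_0^\zeta\sum_k c_ku^k_t\,dt\Big].
\end{equation}

\begin{definition}
A policy is $(D,\e)$-\emph{feasible} if $p^\pi\le\e$. The infimum of $J^\pi$ over feasible policies is $V_N(D,\e)$, and a feasible policy that attains it is \emph{optimal}.
\end{definition}

Let $\bar p$ and $\underline p$ be the interruption probabilities when the costly servers are never used and always used, respectively. If $\e\ge\bar p$, the optimal cost is zero. We will see that no policy is feasible if $\e<\underline p$, and that all servers must always be used if $\e=\underline p$. We call $(D,\e)$ \emph{non-degenerate} if $\underline p<\e<\bar p$.

\begin{definition}
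A \emph{band policy} is given by numbers $0\le L_{n,k}\le T_{n,k}\le\infty$. When $n$ packets are missing, it uses server $k$ if and only if $L_{n,k}<Q_{t-}<T_{n,k}$. It is a \emph{threshold policy} if all $L_{n,k}$ are zero.
\end{definition}

\section{Dynamic Programming Approach}\label{sec:dp}

Suppose that uninterrupted playback earns a reward $\lambda>0$, and let $U_n(x)$ be the best expected reward minus cost with $n$ packets missing and buffer size $x$. We define $U_n$ through its Hamilton-Jacobi-Bellman (HJB) equation and justify the interpretation afterwards. Put
\[
g(y)=\sum_k(r_ky-c_k)^+,\qquad h(y)=R_0y+g(y).
\]
Let $U_0\equiv\lambda$, and for $n\ge1$ and $x\ge0$ let
\begin{equation}\label{HJB}
U_n'(x)=h(\Delta_n(x)),\qquad U_n(0)=0,\qquad\text{where }\Delta_n(x)=U_{n-1}(x+1)-U_n(x).
\end{equation}
Thus $\Delta_n(x)$ is the value of one more packet. We have $h(0)=0$, and the slopes of $h$ lie in $[R_0,R_1]$. Hence (\ref{HJB}) has a unique $C^1$ solution for each $n$. By Gronwall's inequality, it depends continuously on $\lambda$, $r_k$ and $c_k$, uniformly on bounded intervals. Setting $\Delta_0\equiv0$, we obtain
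\begin{equation}\label{cascade}
\Delta_n'(x)=h(\Delta_{n-1}(x+1))-h(\Delta_n(x)),\qquad \Delta_n(0)=U_{n-1}(1).
\end{equation}

In Lemmas \ref{lem:verify}--\ref{lem:key} we also allow $r_k=0$ and $c_k=0$.

\begin{lemma}\label{lem:verify}
For every policy $\pi$, with $\Delta=\Delta_{n_t}(Q_t)$,
\begin{equation}\label{identity}
\lambda(1-p^\pi)-J^\pi=U_N(D)-\E\int_0^\zeta\sum_k\Big[(r_k\Delta-c_k)^+-u^k_t(r_k\Delta-c_k)\Big]dt .
\end{equation}
\end{lemma}

\begin{proof}
The process $U_{n_t}(Q_t)$ has derivative $-h(\Delta)$ between arrivals, and it jumps by $\Delta_{n_{t-}}(Q_{t-})$ at an arrival. Arrivals have intensity $R_0+\sum_k r_ku^k_t$. All these quantities are bounded up to time $\zeta$, so
\[
\E\,U_{n_\zeta}(Q_\zeta)=U_N(D)+\E\int_0^\zeta\Big[\sum_k u^k_tr_k\Delta-g(\Delta)\Big]dt .
\]
The left side is $\lambda(1-p^\pi)$. Subtracting $J^\pi$ gives the claim.
\end{proof}

Each bracket in (\ref{identity}) is nonnegative, and all of them vanish under the policy $\pi_\lambda$ defined by
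\begin{equation}\label{rule}
u^k_t=\one\{r_k\Delta_{n_{t-}}(Q_{t-})>c_k\}.
\end{equation}
The form of this policy is determined by the shape of $\Delta_n$.

\begin{lemma}\label{lem:shape}
For every $n\ge1$:

(a) $0<\Delta_n\le\lambda$, the function $\Delta_n$ is integrable, and $\Delta_{n+1}(0)\le\Delta_n(0)$.

(b) There is $x_n\in[0,\infty)$ such that $\Delta_n'>0$ on $(0,x_n)$ and $\Delta_n'<0$ on $(x_n,\infty)$. Moreover, $x_n=0$ if and only if $\Delta_n(0)\ge\Delta_{n-1}(1)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

Two special cases will be useful. If $\lambda=1$ and all $r_k=0$, then $U_n(x)$ is the probability $s_n(x)$ that the free server alone delivers $n$ packets before a buffer of size $x$ empties. If $\lambda=1$ and all $c_k=0$, then (\ref{identity}) reads
\[
p^\pi=\underline p+\E\int_0^\zeta\sum_k r_k(1-u^k_t)\Delta\,dt .
\]
Since $\Delta>0$, every policy that leaves a costly server idle for a positive expected time has $p^\pi>\underline p$.

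\section{Optimal Association Policy for a Finite File}\label{sec:finite}

The proofs for this section are in Appendix \ref{app:finite}. We begin with the solution of the constrained problem.

\begin{theorem}\label{thm:band}
Consider the Poisson model (\ref{dynamics}) with a finite $N$.

(a) For every $\lambda>0$, the policy $\pi_\lambda$ is a band policy with bounded bands. If $c_j/r_j\le c_k/r_k$, the band of server $j$ contains that of server $k$.

(b) The policy $\pi_\lambda$ is optimal for $\e=p^{\pi_\lambda}$. Every policy that is optimal for this $\e$ obeys (\ref{rule}) for almost every $t<\zeta$, almost surely.

(c) For every non-degenerate $(D,\e)$ there is $\lambda>0$ with $p^{\pi_\lambda}=\e$, and
\[
V_N(D,\e)=\max_{\lambda>0}\big\{\lambda(1-\e)-U_N(D;\lambda)\big\}.
\]
\end{theorem}

So neither randomization nor memory beyond $(n_t,Q_t)$ lowers the cost. We next ask when the bands reach down to zero. By Lemma \ref{lem:shape}, it is enough that
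\begin{equation}\label{test}
\Delta_n(0)-\Delta_{n-1}(1)=2U_{n-1}(1)-U_{n-2}(2)
\end{equation}
be nonnegative for $2\le n\le N$. With no costly servers and a free server of rate $R$, this quantity equals $\lambda\beta_n(R)$, where
\[
\beta_n(R)=2s_{n-1}(1)-s_{n-2}(2).
\]

\begin{lemma}\label{lem:borel}
For $n\ge2$ and $R>0$,
\begin{equation}\label{beta}
\beta_n(R)=1-\frac2R\sum_{i=1}^{n-1}\frac{e^{-Ri}(Ri)^{i-1}}{i!}\Big(R-1+\frac1i\Big).
\end{equation}
This is positive for $R\ge1$ and negative for $R\le1-1/n$. If $\beta_n(R)\ge0$, then $\beta_m(R)>0$ for $2\le m<n$.
\end{lemma}

The main step is to show that the system without costly servers is the worst case.

\begin{lemma}\label{lem:key}
Let $N\ge2$ and $\beta_N(R_0)\ge0$. Then $\Delta_1,\dots,\Delta_N$ are strictly decreasing, whatever $\lambda$ and the costly servers are. If some server has $r_k>0$ and $c_k=0$, then also $\Delta_N(0)>\Delta_{N-1}(1)$.
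\end{lemma}

\begin{theorem}\label{thm:critical}
For $N\ge2$, the function $\beta_N$ in (\ref{beta}) has a unique positive root $\rho_N$. The roots increase strictly with $N$, and $\rho_2=\log2$, $1-1/N<\rho_N<1$ and $N(1-\rho_N)\to1/3$. In the Poisson model (\ref{dynamics}) the following hold.

(a) If $R_0\ge\rho_N$, then a threshold policy is optimal for every set of costly servers and every non-degenerate $(D,\e)$.

(b) If $R_0<\rho_N$, then for every $D>0$ there are a single costly server and a non-degenerate $(D,\e)$ for which no threshold policy is optimal.

(c) Let $R_0<1$ and fix any set of costly servers. For all sufficiently large $N$ and every $D>0$, there is a non-degenerate $(D,\e)$ for which no threshold policy is optimal.
\end{theorem}

For example, $\rho_3$ is the positive solution of $e^R-1=\sqrt{2R}$, so $\rho_3\approx0.827$. By parts (a) and (c), in any given network, thresholds are optimal for all file sizes and all non-degenerate requirements exactly when $R_0\ge1$.

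\section{Optimal Association Policy for an Infinite Stream}\label{sec:infinite}

We now take the file to be infinite and consider the more general dynamics
\begin{equation}\label{levy}
Q_t=D+X_t+\sum_{k=1}^K\int_0^tu^k_s\,dS^k_s .
\end{equation}
Here $X$ is the free inflow minus playback, and $S^k$ is the inflow offered by server $k$. Policies are as in Definition \ref{def:policy}. In (\ref{metrics}) we set $\tau_f=\infty$, and we write $V(D,\e)$ for the optimal cost.

\begin{assumption}\label{ass:levy}
The processes $X,S^1,\dots,S^K$ are independent L\'evy processes. The process $X$ has no downward jumps and tends to $+\infty$. Each $S^k$ is nonzero and is the sum of a drift $\gamma_kt$, $\gamma_k\ge0$, and a compound Poisson process with a finite L\'evy measure $\nu_k$ on $(0,\infty)$. The process $X+\sum_kS^k$ does not have nondecreasing paths.
\end{assumption}

The last condition says that an interruption is possible even when all servers are used. The Poisson model with $R_0>1$ is the case $X_t=A^0_t-t$, $S^k=A^k$. In the fluid model of \cite{POM}, $X$ is a Brownian motion with drift $R_0-1>0$ and unit variance, and $S^1_t=(R_1-R_0)t$.

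For $\theta\ge0$, define
\[
\Psi_0(\theta)=\log\E e^{-\theta X_1},\qquad \phi_k(\theta)=-\log\E e^{-\theta S^k_1},\qquad \Psi_1=\Psi_0-\sum_k\phi_k .
\]
We use the following standard facts \cite[Chapters 3 and 8]{Kyp}. For $i=0,1$, the convex function $\Psi_i$ has a unique positive root $\alpha_i$ and is positive beyond it, and $\alpha_0<\alpha_1$. The two constant policies have $\bar p=e^{-\alpha_0D}$ and $\underline p=e^{-\alpha_1D}$. There is a \emph{scale function} $W_i$, zero on $(-\infty,0)$ and nonnegative, continuous and increasing on $[0,\infty)$, with
\[
\int_0^\infty e^{-\theta y}W_i(y)\,dy=\frac1{\Psi_i(\theta)},\qquad\theta>\alpha_i .
\]

The buffer cannot jump past zero, so one solution of the HJB equation on the whole line will serve for every multiplier, after a shift. We write it as a function of the depth $z$ below the highest threshold. Define measures on $[0,\infty)$ by
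\[
\omega([0,y])=W_0(y),\qquad \mu_k(dy)=\gamma_k\delta_0(dy)+\nu_k((y,\infty))\,dy,
\]
and write $(\mu*f)(z)=\int f(z-y)\mu(dy)$. Let $a=\min_kc_k/\phi_k(\alpha_0)$ and $\psi_0(z)=a\alpha_0e^{\alpha_0z}$.

\begin{lemma}\label{lem:volterra}
Under Assumption \ref{ass:levy}, the equation
\begin{equation}\label{volterra}
\psi=\psi_0+\omega*f,\qquad f=\sum_k(m_k-c_k)^+,\qquad m_k=\mu_k*\psi,
\end{equation}
has exactly one continuous nondecreasing solution on $\R$ that equals $\psi_0$ on $(-\infty,0]$ and grows at most exponentially. Each $m_k$ is continuous and increases strictly from $0$ to $\infty$. The solution $d_k$ of $m_k(d_k)=c_k$ is nonnegative, and it is zero exactly when $k$ minimizes $c_k/\phi_k(\alpha_0)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:infinite}.
\end{proof}

Let $\Phi(z)=\int_{-\infty}^z\psi(y)\,dy$, and let $\pi^T$ be the policy
\begin{equation}\label{ladder}
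u^k_t=\one\{Q_{t-}<T-d_k\}.
\end{equation}

\begin{theorem}\label{thm:infinite}
Let Assumption \ref{ass:levy} hold and let $e^{-\alpha_1D}<\e<e^{-\alpha_0D}$. There is $T>0$ with
\[
\frac{\psi(T-D)}{\psi(T)}=\e .
\]
For this $T$, the policy $\pi^T$ has interruption probability $\e$ and is optimal, and
\begin{equation}\label{value}
V(D,\e)=\Phi(T-D)-\e\,\Phi(T).
\end{equation}
Almost surely, every optimal policy obeys (\ref{ladder}) for almost every $t<\tau_0$ at which $Q_t\ne T-d_k$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:infinite}.
\end{proof}

The function $\psi$ and the gaps $d_k$ do not depend on $(D,\e)$. As the buffer drains, the first server to be switched on is one that minimizes $c_k/\phi_k(\alpha_0)$. By Jensen's inequality, this rule prefers a constant flow to a bursty one with the same mean rate and price.

With one costly server, (\ref{volterra}) can be solved explicitly.

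\begin{corollary}\label{cor:single}
In Theorem \ref{thm:infinite}, let $K=1$ and $c_1=1$, and put
\[
Z(z)=e^{\alpha_0z}\Big[1+\phi_1(\alpha_0)\int_0^ze^{-\alpha_0y}W_1(y)\,dy\Big],\qquad \overline W(z)=\int_0^zW_1(y)\,dy .
\]
It is optimal to use the costly server exactly when the buffer is below $T$, where $Z(T-D)=\e Z(T)$. The optimal cost is
\[
V(D,\e)=\e\,\overline W(T)-\overline W(T-D).
\]
In the Poisson model with $R_0>1$, $\alpha_0$ is the positive root of $\alpha=R_0(1-e^{-\alpha})$, and
\[
\phi_1(\alpha_0)=\frac{(R_1-R_0)\alpha_0}{R_0},\qquad W_1(y)=\sum_{j=0}^{\lfloor y\rfloor}\frac{(-R_1(y-j))^j}{j!}\,e^{R_1(y-j)}\quad(y\ge0).
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:infinite}.
\end{proof}

This answers the question left open in \cite[Section V]{POM}. In the fluid model, $\alpha_i=2(R_i-1)$ and $W_1(y)=2(e^{\alpha_1y}-1)/\alpha_1$, so $Z(z)=1+\frac{\alpha_0}{\alpha_1}(e^{\alpha_1z}-1)$ for $z\ge0$. The corollary then reproduces the formulas of \cite[Theorems 7 and 8]{POM}.

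Constant thresholds lose little on a long finite file. Note that $R_0e^{1-R_0}<1$ for $R_0>1$.

\begin{corollary}\label{cor:long}
In the Poisson model with $R_0>1$, let $(D,\e)$ and $T$ be as in Theorem \ref{thm:infinite}. For every finite $N$, the policy $\pi^T$ is feasible, and its cost is at most
\[
V_N(D,\e)+\Phi(T)\big(R_0e^{1-R_0}\big)^N .
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:infinite}.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

We determined the cheapest association policy that meets a QoE requirement under Poisson arrivals. For a finite file it is a band policy, and $\rho_N$ is the exact free rate from which thresholds always suffice. For an infinite stream with a free server faster than playback, constant thresholds are optimal. The same holds for the L\'evy models of Assumption \ref{ass:levy}, which include the fluid model of \cite{POM}.

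Our finite-file results assume that packets arrive one at a time, and all of our results assume known rates, additive prices and free switching. Bursty arrivals with a finite file, and a charge for activating a network, are natural next cases.

\appendices
\section{Analysis of the Finite-File Model}\label{app:finite}

We use the comparison principle for scalar differential equations with Lipschitz right-hand sides: increasing the initial value or the right-hand side cannot decrease the solution.

\begin{bproof}{Lemma \ref{lem:shape}}
(a) We have $\Delta_1(0)=\lambda>0$. If $n\ge2$ and $\Delta_{n-1}>0$, then
\begin{equation}\label{start}
\Delta_n(0)=U_{n-1}(1)=\int_0^1h(\Delta_{n-1}(x))\,dx>0 .
\end{equation}
In both cases (\ref{cascade}) gives $\Delta_n'\ge-h(\Delta_n)$, so $\Delta_n(x)\ge\Delta_n(0)e^{-R_1x}>0$. Hence $U_n$ is increasing, and by induction $0\le U_n(x)<U_{n-1}(x+1)\le\lambda$. It follows that $\Delta_n\le\lambda$ and $R_0\int_0^\infty\Delta_n\le\int_0^\infty U_n'\le\lambda$.

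In particular $U_1\le U_0$. If $U_n\le U_{n-1}$, comparison in (\ref{HJB}) gives $U_{n+1}\le U_n$. Evaluating at $x=1$ shows that $\Delta_n(0)$ is nonincreasing in $n$.

(b) Since $\Delta_1'=-h(\Delta_1)<0$, we have $x_1=0$. Let $n\ge2$ and assume the claim for $n-1$. Put $v(x)=\Delta_{n-1}(x+1)$ and $w=v-\Delta_n$. By (\ref{cascade}), $\Delta_n'=bw$ for a measurable function $b$ with values in $[R_0,R_1]$. Let $E(x)=\exp\int_0^xb$. Then $Ew$ is locally absolutely continuous, and
\[
(Ew)'=Ev'\quad\text{almost everywhere.}
\]
If $x_{n-1}\le1$, then $Ew$ is strictly decreasing. If $x_{n-1}>1$, then by (a)
\[
w(0)=\Delta_{n-1}(1)-\Delta_n(0)>\Delta_{n-1}(0)-\Delta_n(0)\ge0 ,
\]
so $Ew$ starts positive, increases on $[0,x_{n-1}-1]$, and then decreases strictly.

Thus, if $w(0)\le0$, we are in the first case and $w<0$ on $(0,\infty)$. If $w(0)>0$, then in either case $w$ is positive up to its first zero and negative after it. Such a zero exists, since a positive integrable function cannot increase forever. As $\Delta_n'$ has the sign of $w$, the claim follows.
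\end{bproof}

\begin{bproof}{Theorem \ref{thm:band}}
(a) By Lemma \ref{lem:shape}, $\Delta_n$ is strictly unimodal and tends to zero. Hence $\{x>0:\Delta_n(x)>c_k/r_k\}$ is a bounded open interval, possibly empty, that shrinks as $c_k/r_k$ grows. Also, $\Delta_n(x)=c_k/r_k$ for at most two values of $x$.

(b) Let $\pi$ be feasible. By Lemma \ref{lem:verify},
\begin{equation}\label{dual}
J^\pi\ge\lambda(1-p^\pi)-U_N(D)\ge\lambda(1-\e)-U_N(D).
\end{equation}
If $\e=p^{\pi_\lambda}$, both inequalities are equalities for $\pi_\lambda$, so $\pi_\lambda$ is optimal. For any other optimal policy, the integral in (\ref{identity}) must vanish. This forces (\ref{rule}) at almost all times with $r_k\Delta\ne c_k$. Equality occurs only finitely often, because the buffer decreases strictly between arrivals.

(c) Under $\pi_\lambda$, the arrival rate in state $(n,x)$ is $\Lambda_n(x)=R_0+\sum_kr_k\one\{r_k\Delta_n(x)>c_k\}$. The probability $q_n(x)$ of finishing without interruption satisfies $q_0\equiv1$ and
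\[
q_n(x)=\int_0^x\Lambda_n(y)\exp\Big(-\int_y^x\Lambda_n\Big)q_{n-1}(y+1)\,dy .
\]
As $\lambda'\to\lambda$, we have $\Lambda_n(x;\lambda')\to\Lambda_n(x;\lambda)$ except at finitely many $x$. By dominated convergence and induction on $n$, $p^{\pi_\lambda}=1-q_N(D)$ is continuous in $\lambda$.

If $\lambda\le\min_kc_k/r_k$, then no costly server is used, because $\Delta_n\le\lambda$. So $p^{\pi_\lambda}=\bar p$. On the other hand, $\pi_\lambda$ minimizes $J^\pi+\lambda p^\pi$. Comparing it with the policy that always uses all servers gives
\[
p^{\pi_\lambda}\le\underline p+\frac{D+N}{\lambda}\sum_kc_k .
\]
So $p^{\pi_\lambda}$ takes every value in $(\underline p,\bar p)$. The formula for $V_N$ follows, since (\ref{dual}) holds for every $\lambda$ and is tight for this one.
\end{bproof}

\begin{bproof}{Lemma \ref{lem:borel}}
Let $B_j$ be the time, possibly infinite, at which a buffer of integer size $j$ empties under an unending Poisson inflow of rate $R$. If $B_j=i$, exactly $i-j$ packets have arrived. Hence $s_{n-j}(j)=\pr(B_j\ge n)$. The Borel--Tanner formula \cite{Takacs} states that
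\[
\pr(B_j=i)=\frac ji\,\frac{e^{-Ri}(Ri)^{i-j}}{(i-j)!},\qquad i\ge j .
\]
Write $b_i=\pr(B_1=i)=e^{-Ri}(Ri)^{i-1}/i!$. Then $\pr(B_2=i)=2b_i(i-1)/(Ri)$, which gives (\ref{beta}).

Let $R\ge1$. By (\ref{beta}), $\beta_n$ is strictly decreasing in $n$. Let $q=\pr(B_1=\infty)$. Since $B_2$ is a sum of two independent copies of $B_1$, the limit of $\beta_n$ is $2q-(2q-q^2)\ge0$. So every $\beta_n$ is positive.

Let $R<1$. Then $B_1$ and $B_2$ are finite, and
\begin{equation}\label{tail}
\beta_n(R)=\frac2R\sum_{i\ge n}b_i\Big(R-1+\frac1i\Big)
=\frac2R\,\pr(B_1\ge n)\Big(\E\big[B_1^{-1}\mid B_1\ge n\big]-(1-R)\Big).
\end{equation}
The conditional expectation is less than $1/n$ and strictly decreasing in $n$. The remaining claims follow.
\end{bproof}

\begin{bproof}{Lemma \ref{lem:key}}
Write $R=R_0$. We express (\ref{test}) through the system that uses only the free server. Start that system with buffer size $j\in\{1,2\}$. Let $P^j_\ell(t)$ be the probability that at time $t$ it has received exactly $\ell-j$ packets and has not yet emptied. On this event the buffer size is $\ell-t$. We have $P^2_1=0$, and $P^j_j(t)=e^{-Rt}$ for $t<j$. For $\ell\ge j$ and $t<\ell+1$,
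\[
P^j_{\ell+1}(t)=\int_0^{\min\{t,\ell\}}P^j_\ell(y)\,Re^{-R(t-y)}\,dy,\qquad R\int_0^\ell P^j_\ell(y)\,dy=s_{\ell-j+1}(j).
\]
Define $C_\ell(t)=e^{Rt}\big(2P^1_\ell(t)-P^2_\ell(t)\big)$ for $0<t<\ell$. Then $C_1=2$ and $C_2(t)=2R\min\{t,1\}-1$, and for $\ell\ge2$,
\begin{equation}\label{kernel}
C_{\ell+1}(t)=R\int_0^{\min\{t,\ell\}}C_\ell(y)\,dy,\qquad \int_0^\ell e^{-Rt}C_\ell(t)\,dt=\frac{\beta_{\ell+1}(R)}R .
\end{equation}

For each $\ell\ge2$ there is $t_\ell\in[0,\ell]$ such that $C_\ell\le0$ on $(0,t_\ell)$ and $C_\ell\ge0$ on $(t_\ell,\ell)$. Indeed, $C_2$ is nondecreasing. If the property holds for $\ell$, then by (\ref{kernel}) $C_{\ell+1}$ is nonpositive up to $t_\ell$ and nondecreasing afterwards, so it holds for $\ell+1$.

Lemma \ref{lem:verify}, applied to the policy $u\equiv0$ started from $(m,x)$, gives
\[
U_m(x)=\lambda s_m(x)+\E\int_0^\zeta g(\Delta_{n_t}(Q_t))\,dt .
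\]
This is trivially true for $m=0$ as well. Using it at $(n-1,1)$ and at $(n-2,2)$ in (\ref{test}), we obtain
\begin{equation}\label{green}
\Delta_n(0)-\Delta_{n-1}(1)=\lambda\beta_n(R)+\sum_{\ell=1}^{n-1}\int_0^\ell e^{-Rt}C_\ell(t)\,G_\ell(t)\,dt,
\qquad G_\ell(t)=g\big(\Delta_{n-\ell}(\ell-t)\big).
\end{equation}

We now argue by induction. We know that $\Delta_1$ is strictly decreasing. Let $2\le n\le N$, and suppose that $\Delta_1,\dots,\Delta_{n-1}$ are decreasing. Then each $G_\ell$ is nonnegative and nondecreasing on $[0,\ell]$. For $2\le \ell\le n-1$ this gives $C_\ell(t)\big(G_\ell(t)-G_\ell(t_\ell)\big)\ge0$, and hence
\[
\int_0^\ell e^{-Rt}C_\ell(t)G_\ell(t)\,dt\ge G_\ell(t_\ell)\,\frac{\beta_{\ell+1}(R)}R .
\]
By Lemma \ref{lem:borel}, $\beta_2(R),\dots,\beta_N(R)$ are all nonnegative. Since also $C_1>0$, every term in (\ref{green}) is nonnegative. By Lemma \ref{lem:shape}(b), $\Delta_n$ is strictly decreasing.

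If some server has $r_k>0$ and $c_k=0$, then $G_1>0$, so the term $\ell=1$ is strictly positive.
\end{bproof}

\begin{bproof}{Theorem \ref{thm:critical}}
\emph{The roots.} Suppose that $\beta_N(R)\ge0$ and $R'>R$. Apply Lemma \ref{lem:key} with free rate $R$ and one further server of rate $R'-R$ and price zero. Then $h(y)=R'y$, so $\Delta_N(0)-\Delta_{N-1}(1)=\lambda\beta_N(R')$. The lemma gives $\beta_N(R')>0$. Together with Lemma \ref{lem:borel}, this shows that $\beta_N$ has a unique positive root, that $\rho_N\in(1-1/N,1)$, and that $\beta_N(R)$ has the sign of $R-\rho_N$. Lemma \ref{lem:borel} also gives $\beta_N(\rho_{N+1})>0$, so $\rho_{N+1}>\rho_N$. Since $\beta_2(R)=1-2e^{-R}$, we have $\rho_2=\log2$.

Let $\eta_N=\rho_N-1-\log\rho_N$. Then $0\le\eta_N=O(N^{-2})$. By (\ref{tail}),
\[
1-\rho_N=\frac{\sum_{i\ge N}i^{-1}w_ie^{-i\eta_N}}{\sum_{i\ge N}w_ie^{-i\eta_N}},\qquad w_i=\frac{i^{i-1}e^{-i}}{i!}\sim\frac{i^{-3/2}}{\sqrt{2\pi}} .
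\]
Since $N\eta_N\to0$, dominated convergence gives $N^{s-1}\sum_{i\ge N}i^{-s}e^{-i\eta_N}\to1/(s-1)$ for $s>1$. Taking $s=5/2$ and $s=3/2$ yields $N(1-\rho_N)\to1/3$.

\emph{Part (a).} By Lemma \ref{lem:key}, every $\pi_\lambda$ is a threshold policy. Now apply Theorem \ref{thm:band}.

\emph{A condition that excludes thresholds.} Suppose that
\begin{equation}\label{obstruction}
\Delta_N(0)<c_k/r_k<\Delta_N(x)\qquad\text{for some $\lambda$, some $k$ and some }x\in(0,D).
\end{equation}
With positive probability, none of $A^0,\dots,A^K$ jumps in $[0,D]$. On this event the buffer drains from $D$ to $0$ with $N$ packets missing. The policy $\pi_\lambda$ then uses server $k$ near level $x$ and does not use it near level $0$.

Let $\e=p^{\pi_\lambda}$. Since $\pi_\lambda$ leaves a server idle, $\e>\underline p$. Since it is optimal and has positive cost, $\e<\bar p$. By Theorem \ref{thm:band}(b), every optimal policy behaves in the same way on this event, and no threshold policy does. It therefore suffices to establish (\ref{obstruction}).

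\emph{Part (b).} Take $\lambda=1$, and at first no costly server. Since $\beta_N(R_0)<0$, Lemma \ref{lem:shape} gives $x_N>0$. Choose $x\in(0,D)$ and $\kappa$ with $\Delta_N(0)<\kappa<\Delta_N(x)$. Now add a server of rate $r$ and price $\kappa r$. By continuity, both inequalities persist for small $r>0$, which is (\ref{obstruction}).

\emph{Part (c).} Let $\kappa=\min_kc_k/r_k$ and $\sigma=s_{N-2}(2)=\pr(B_2\ge N)$. Since $R_0<1$, for all large $N\ge 3$ we have
\begin{equation}\label{large}
R_1e^{R_1}\sigma<1-R_0 .
\end{equation}
The quantity $\Delta_N(0)=U_{N-1}(1)$ is continuous in $\lambda$ and lies between $\lambda s_{N-1}(1)$ and $\lambda$. Let $\lambda^*$ be the smallest $\lambda$ at which it equals $\kappa$. We claim that $\Delta_{N-1}(1)>\kappa$ at $\lambda^*$.

By Lemma \ref{lem:shape}(a), $\Delta_n(0)\ge\kappa$ for $1\le n\le N$. Since $h(y)=R_0y$ on $[0,\kappa]$, the functions $\kappa(1-s_n)$ satisfy the differential equations in (\ref{cascade}), with initial value $\kappa$ for $n\ge1$. Comparison and induction give
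\[
\Delta_n\ge\kappa(1-s_n),\qquad 0\le n\le N .
\]
Put $y=\Delta_{N-1}-\kappa$. For $x\in[0,1]$ we then have
\[
h(\Delta_{N-2}(x+1))\ge R_0\kappa(1-\sigma),\qquad h(\Delta_{N-1}(x))\le R_0\kappa+R_1y^+(x),
\]
so $y'\ge-\kappa\sigma-R_1y^+$. Suppose that $y(1)\le0$. Then $y^+(x)\le\kappa\sigma+R_1\int_x^1y^+$, and Gronwall's inequality gives $y^+\le\kappa\sigma e^{R_1}$ on $[0,1]$. By (\ref{start}) and (\ref{large}),
\[
\kappa=\Delta_N(0)\le R_0\kappa+R_1e^{R_1}\sigma\kappa<\kappa .
\]
This contradiction proves the claim.

By (\ref{cascade}), $\Delta_N'(0)>0$ at $\lambda^*$. So for any $D>0$ there is $x\in(0,D)$ with $\Delta_N(x)>\kappa$. For $\lambda$ slightly below $\lambda^*$ this inequality persists, while $\Delta_N(0)<\kappa$. This is (\ref{obstruction}).
\end{bproof}

\section{Analysis of the Infinite-Stream Model}\label{app:infinite}

A hat denotes the Laplace transform. Integration by parts gives
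\begin{equation}\label{transforms}
\hat\omega(\theta)=\frac\theta{\Psi_0(\theta)}\quad(\theta>\alpha_0),\qquad \hat\mu_k(\theta)=\frac{\phi_k(\theta)}\theta\quad(\theta>0).
\end{equation}

\begin{bproof}{Lemma \ref{lem:volterra}}
Fix $\theta>\alpha_1$. Let $\mathcal S$ be the set of continuous nondecreasing functions on $\R$ that equal $\psi_0$ on $(-\infty,0]$ and are $O(e^{\theta z})$ as $z\to\infty$. It contains $\psi_0$, and it is complete for the metric $\sup_ze^{-\theta z}|\psi(z)-\tilde\psi(z)|$.

Let $\psi\in\mathcal S$. Then $0<\psi(z)\le\psi_0(z)+Ce^{\theta z}$ for some $C$. By (\ref{transforms}) and dominated convergence, $m_k=\mu_k*\psi$ is finite, continuous, nondecreasing and $O(e^{\theta z})$ as $z\to\infty$. For $z\le0$,
\begin{equation}\label{negative}
m_k(z)=a\,\phi_k(\alpha_0)e^{\alpha_0z}\le c_k .
\end{equation}
So $f$ vanishes on $(-\infty,0]$ and is continuous, nondecreasing and $O(e^{\theta z})$. The same is then true of $\omega*f$. Hence the right side of (\ref{volterra}) maps $\mathcal S$ into itself. Its Lipschitz constant is at most
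\[
\hat\omega(\theta)\sum_k\hat\mu_k(\theta)=1-\frac{\Psi_1(\theta)}{\Psi_0(\theta)}<1 .
\]
It therefore has a unique fixed point. The sets $\mathcal S$ increase with $\theta$, so the fixed point does not depend on $\theta$.

Finally, $m_k$ is the sum of $a\phi_k(\alpha_0)e^{\alpha_0z}$ and a nondecreasing function that vanishes for $z\le0$. Together with (\ref{negative}), this gives the remaining claims.
\end{bproof}

\begin{bproof}{Theorem \ref{thm:infinite}}
\emph{Step 1: $\pi^T$ is well defined.} The processes $S^k$ have finitely many jumps in bounded time. Between these jumps we must solve
\[
dQ_t=dX_t+\sum_k\gamma_k\one\{Q_t<T-d_k\}\,dt .
\]
There is nothing to solve if all $\gamma_k$ vanish, as in the Poisson model. Otherwise we apply to $-Q$ the following result \cite[Theorem 1 and Lemma 2]{CPRY}. Let $L$ be a L\'evy process with no upward jumps and non-monotone paths, and let $\delta_i>0$ and $b_i\in\R$ be finitely many numbers. If $L$ has bounded variation, assume that $\sum_i\delta_i$ is less than its drift. Then $dY=dL-\sum_i\delta_i\one\{Y>b_i\}dt$ has a unique strong solution. For $L=-X$, these conditions follow from Assumption \ref{ass:levy}.

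\emph{Step 2: the HJB equation.} Let $\mathcal G_0$ and $\mathcal G_k$ be the generators of $-X$ and $-S^k$. We know only that $\Phi$ is $C^1$, so we smooth it. Let $\chi$ be a smooth probability density with compact support, and put $\Phi_\chi=\Phi*\chi$. We claim that
\begin{equation}\label{generators}
\mathcal G_0\Phi_\chi=f*\chi,\qquad \mathcal G_k\Phi_\chi=-m_k*\chi\quad(1\le k\le K).
\end{equation}
The second relation holds because
\[
\mathcal G_k\Phi_\chi(z)=-\gamma_k\Phi_\chi'(z)+\int\big(\Phi_\chi(z-y)-\Phi_\chi(z)\big)\nu_k(dy)=-(\mu_k*\Phi_\chi')(z).
\]
For the first, integrate (\ref{volterra}) to get
\begin{equation}\label{Phi}
\Phi(z)=ae^{\alpha_0z}+(W_0*f)(z).
\end{equation}
The operator $\mathcal G_0$ annihilates $e^{\alpha_0z}$, since $\Psi_0(\alpha_0)=0$. The function $H=W_0*f*\chi$ is smooth and vanishes near $-\infty$, and $H,H',H''$ are $O(e^{\theta z})$, with $\theta$ as in the previous proof. As $-X$ has no upward jumps, $\mathcal G_0H$ is continuous, vanishes near $-\infty$ and is $O(e^{\theta z})$. By the L\'evy--Khintchine formula and Fubini's theorem, its two-sided Laplace transform at $s>\theta$ is
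\[
\Psi_0(s)\hat H(s)=\hat f(s)\hat\chi(s).
\]
Uniqueness of Laplace transforms gives $\mathcal G_0H=f*\chi$, which proves (\ref{generators}).

\emph{Step 3: verification.} Fix any $T\in\R$ and any policy $\pi$. Put $Y_t=T-Q_t$ and $t'=\min\{t,\tau_0\}$. Since $Q$ has no downward jumps, $Y_{t'}\le T$, and $Y_{\tau_0}=T$ when $\tau_0<\infty$. The functions $\Phi_\chi$, $f*\chi$ and $m_k*\chi$ are bounded on $(-\infty,T]$. The local martingale in It\^o's formula is therefore bounded on bounded time intervals, and
\[
\E\,\Phi_\chi(Y_{t'})=\Phi_\chi(T-D)+\E\int_0^{t'}\Big[(f*\chi)(Y_s)-\sum_ku^k_s\,(m_k*\chi)(Y_s)\Big]ds .
\]
The functions $\Phi$, $f$ and $m_k$ are continuous and vanish at $-\infty$. So their smoothings converge uniformly on $(-\infty,T]$ as the support of $\chi$ shrinks to $\{0\}$, and the identity holds without $\chi$.

Add the expected cost up to time $t'$ to both sides, and let $t\to\infty$. On $\{\tau_0=\infty\}$ we have $Q_t\ge D+X_t\to\infty$, so $\Phi(Y_t)\to0$. Bounded and monotone convergence give
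\begin{equation}\label{identity2}
J^\pi+\Phi(T)p^\pi=\Phi(T-D)+\E\int_0^{\tau_0}\sum_k\Big[(m_k(Y_s)-c_k)^+-u^k_s\big(m_k(Y_s)-c_k\big)\Big]ds .
\end{equation}
The integrand is nonnegative. It vanishes for almost every $s$ under $\pi^T$, because $m_k(Y_s)-c_k$ has the sign of $T-d_k-Q_s$.

\emph{Step 4: the interruption probability of $\pi^T$.} Let $J^T$ and $p^T$ be the cost and the interruption probability of $\pi^T$. Apply (\ref{identity2}) to this policy, with an arbitrary $z$ in place of $T$. It shows that the differentiable function
\[
z\mapsto J^T+\Phi(z)p^T-\Phi(z-D)
\]
is nonnegative on $\R$ and vanishes at $z=T$. Its derivative vanishes there too, so
\[
p^T=\frac{\psi(T-D)}{\psi(T)} .
\]
This is continuous in $T$, and $p^0=e^{-\alpha_0D}$.

Let $M=T-\max_kd_k>D$. All servers are used until the buffer first reaches $[M,\infty)$, and afterwards its increments are at least those of $X$. Hence $p^T\le e^{-\alpha_1D}+e^{-\alpha_0M}$, which is less than $\e$ for large $T$. So $p^T=\e$ for some $T>0$.

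\emph{Step 5: optimality.} For this $T$ and any feasible $\pi$, (\ref{identity2}) gives
\[
J^\pi\ge\Phi(T-D)-\Phi(T)p^\pi\ge\Phi(T-D)-\e\,\Phi(T)=J^T .
\]
Equality requires the integral in (\ref{identity2}) to vanish, which gives the last claim.
\end{bproof}

\begin{bproof}{Corollary \ref{cor:single}}
Here $a=1/\phi_1(\alpha_0)$ and $d_1=0$. Convolving (\ref{volterra}) with $\mu_1$ gives
\[
f(z)+1=e^{\alpha_0z}+(\mu_1*\omega*f)(z),\qquad z\ge0 .
\]
Taking Laplace transforms on $[0,\infty)$ and using (\ref{transforms}), we get for large $s$
\[
\frac{\hat f(s)}{\Psi_0(s)}=\frac1{\Psi_1(s)}\Big(\frac1{s-\alpha_0}-\frac1s\Big).
\]
Hence $(W_0*f)(z)=\int_0^z\big(e^{\alpha_0(z-y)}-1\big)W_1(y)\,dy$. By (\ref{Phi}), $\Phi=aZ-\overline W$, and differentiation gives $\psi=a\alpha_0Z$. The equation for $T$ becomes $Z(T-D)=\e Z(T)$, so the terms with $Z$ cancel in (\ref{value}).

In the Poisson model, $\Psi_i(s)=s-R_i(1-e^{-s})$ and $\phi_1(s)=(R_1-R_0)(1-e^{-s})$. The formula for $W_1$ follows by inverting term by term the expansion
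\[
\frac1{\Psi_1(s)}=\sum_{j\ge0}\frac{(-R_1)^je^{-js}}{(s-R_1)^{j+1}},
\]
which converges absolutely for large $s$.
\end{bproof}

\begin{bproof}{Corollary \ref{cor:long}}
Stopping at $\tau_f$ can only lower the cost and the interruption probability. So $\pi^T$ is feasible for the finite file and costs at most $V(D,\e)$.

Let $\pi$ be any feasible policy for the finite file. Extend it to the infinite stream by using only the free server after $\tau_f$. This does not change its cost, and its interruption probability becomes at most $\e+\delta$, where
\[
\delta=\E\big[e^{-\alpha_0Q_{\tau_f}};\ \tau_f<\tau_0\big].
\]
By (\ref{identity2}) and (\ref{value}), $J^\pi\ge V(D,\e)-\Phi(T)\delta$.

Let $\Gamma$ be the time of the $N$th jump of $A^0$. On $\{\tau_f<\tau_0\}$ we have $Q_{\tau_f}=D+N-\tau_f\ge(N-\Gamma)^+$. Also $R_0-1<\alpha_0$, because $\Psi_0(R_0-1)=R_0e^{1-R_0}-1<0$. Therefore
\[
\delta\le\E\,e^{-(R_0-1)(N-\Gamma)}=\big(R_0e^{1-R_0}\big)^N .
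\]
Taking the infimum over $\pi$ completes the proof.
\end{bproof}

\end{document}
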